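# When Is Backpropagation Through Time Correct for ReLU Recurrent Networks?

Claude

*Autonomous unpublished manuscript*

## Abstract

Automatic differentiation (AD) is known to return a Clarke subderivative for ReLU networks in which each layer has its own bias parameters. We study how far this guarantee extends when the parameters are shared across layers, as in a ReLU recurrent network with recurrent matrix $A\in\mathbb R^{N\times N}$. Suppose that AD uses $0$ or $1$ as the derivative of ReLU at zero, and that the input matrix has rank $N$. We give an explicit number $\kappa_T(A)$ with the following property for sequences of length $T\ge N+2$: AD is correct on every minibatch and loss if $\kappa_T(A)<1$, and incorrect on some minibatch and linear loss if $\kappa_T(A)>1$. The remaining matrices form a null set. Consequently, the bound on the spectral norm of $A$ that guarantees correctness at all lengths is $(2+o(1))/\sqrt N$, far below the stability bound of one. For the maximum absolute row sum, correctness at all lengths holds below $1$ and is undecidable below $1+\varepsilon$, at a fixed width depending on $\varepsilon>0$. If AD instead uses a value strictly between $0$ and $1$, it is correct at all lengths exactly when the recurrent connections have no cycle.

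## 1 Introduction

Automatic differentiation (AD) differentiates a program by the chain rule. At a non-differentiable point of an activation function, it substitutes a fixed "proxy derivative." For the programs used in machine learning, the result is the true gradient at almost all parameters (Bolte and Pauwels, 2021). At the other parameters, it need not belong to the Clarke subdifferential. Modified algorithms can repair this (Griewank, 2013; Kakade and Lee, 2018), but networks are usually trained with unmodified AD.

Several works show that bias parameters make such a repair unnecessary. Lee et al. (2023) proved this for a single input and a distinct bias at each neuron. Park et al. (2024, Theorem 6) allowed minibatches and biases shared within a layer. For ReLU networks without maxpools, their result covers every parameter value and every proxy derivative in $[0,1]$. Baumgärtner and Bethke (2024) derived correctness from a linear independence condition on the kinks, and also treated minibatches for feedforward networks.

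These results on networks give each layer its own bias. The proof of Park et al. (2024) uses this to perturb each layer much more than all earlier layers, which pushes every pre-activation to the side that AD selected. A recurrent network reuses one bias at every step, so this argument is unavailable.

The conclusion can fail as well. Consider the scalar recurrence $z_t=\mathrm{ReLU}(Az_{t-1}+Ux_t+b)$ with $z_0=0$, near $(A,U,b)=(-1,1,0)$. On the input $(1,c,c,1)$ with $c\in\{2,4\}$, the last pre-activation is
$$(1+A)\big[U(A^2+(c-1)A+1)+b(1+A^2)\big].$$
The bracket is close to $1$ for $c=2$ and to $-1$ for $c=4$. Hence the difference of the two final states has Clarke subdifferential $\{(1,0,0)\}$, while AD with the usual proxy derivative returns $(0,0,0)$.

Table 1: Correctness of AD for ReLU networks, over all minibatches and losses. Here $\lambda$ is the proxy derivative at zero. The negative results assume that the input matrix has rank $N$.

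| Reference | Bias shared across layers | $\lambda$ | Condition | Correct? |
|---|---|---|---|---|
| Park et al. (2024) | no | $[0,1]$ | no maxpools | ✓ |
| Theorem 1 | yes | $\{0,1\}$ | $\kappa_T(A)<1$ | ✓ at length $T$ |
| Theorem 2 | yes | $\{0,1\}$ | $\kappa_T(A)>1$, $T\ge N+2$ | ✗ at length $T$ |
| Theorem 4 | yes | $(0,1)$ | $A$ is acyclic | ✓ |
| Theorem 4 | yes | $(0,1)$ | $A$ has a cycle | ✗ |
| Theorem 6 | yes | $\{0,1\}$ | $\lVert A\rVert_\infty\le1+\varepsilon$, all lengths | undecidable |

**Contributions.** We determine when the guarantee survives sharing across time, with all of $A,U,b$ trainable. Our first results concern a given recurrent matrix, under the assumptions in Table 1.

- Theorems 1 and 2 show that, for $\lambda\in\{0,1\}$, correctness is governed by the spectral radius $\kappa_T(A)$ of an explicit nonnegative matrix. For $T\ge N+2$, they identify the interior and the closure of the set of matrices at which AD is correct (Corollary 3).
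- Theorem 4 shows that every $\lambda\in(0,1)$ fails as soon as the recurrent connections contain a cycle, however small their weights are.

We then ask which bounds on the weights ensure correctness for $\lambda\in\{0,1\}$.

- Theorem 5 gives sharp thresholds: $1$ for the maximum absolute row sum, $(2+o(1))/\sqrt N$ for the spectral norm, and $(\sqrt{2\pi}+o(1))/N$ for the standard deviation of Gaussian weights.
- Theorem 6 shows that just beyond the first threshold, no algorithm decides whether AD is correct at all lengths.

The failing inputs are constructed to land exactly on kinks. Our negative results therefore limit worst-case guarantees and make no claim about how often training meets such inputs.

**Organization.** Section 2 fixes the setting, Section 3 states the results, and Section 4 concludes. Appendices A–C contain the proofs, and Appendix D compares them with earlier work.

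## 2 Problem setup and notations

### 2.1 Notations

We write $[n]\triangleq\{1,\dots,n\}$, $e_i$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\mathrm{Id}$ for the identity matrix. Inequalities and the operations $x^+\triangleq\max\{x,0\}$, $x^-\triangleq(-x)^+$, and $|x|$ are entrywise. For a square matrix $M$, we denote its spectral radius by $\mathsf r(M)$, its spectral norm by $\|M\|_2$, and its maximum absolute row sum by $\|M\|_\infty$. We call $M$ *acyclic* if the directed graph of its nonzero entries has no cycle, where self-loops count as cycles.

For a locally Lipschitz $f$, the Bouligand subdifferential $\partial^{\mathsf B}f(w)$ consists of the limits of $\nabla f(w_n)$ along differentiability points $w_n\to w$. Its convex hull is the Clarke subdifferential $\partial^{\mathsf C}f(w)$. A continuous $\rho:\mathbb R\to\mathbb R$ is *piecewise-analytic* if $\mathbb R$ splits into finitely many intervals, on each of which $\rho$ agrees with a function analytic on $\mathbb R$. Its left and right derivatives are $D^-\rho$ and $D^+\rho$.

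### 2.2 Recurrent networks

The parameters are $w=(A,U,b)\in\mathbb R^{N\times N}\times\mathbb R^{N\times N_0}\times\mathbb R^N$. A minibatch $X$ consists of $B$ sequences $(x^k_t)_{t\in[T]}$ in $\mathbb R^{N_0}$, indexed by $k\in[B]$. The network computes
$$z^k_0=0,\qquad y^k_t=Az^k_{t-1}+Ux^k_t+b,\qquad z^k_t=\rho(y^k_t),\qquad \Psi(w;X)=\ell\big((z^k_t)_{k,t}\big),$$
where $\ell$ is an analytic loss. Unless stated otherwise, $\rho=\mathrm{ReLU}$. We drop $X$ and $k$ when they are clear.

If $U$ has rank $N$, fix a right inverse $U^\dagger$. Then any prescribed pre-activations $\bar Y_1,\dots,\bar Y_T$ are produced at $w$ by the inputs
$$x_t=U^\dagger(\bar Y_t-A\bar Y_{t-1}^+-b),\qquad \bar Y_0\triangleq0. \tag{1}$$

### 2.3 Automatic differentiation

AD uses the derivative of ReLU away from zero and a fixed $\lambda\in[0,1]$ at zero. Let $D^k_t$ be the diagonal matrix of these values at $y^k_t$. Both the forward mode and the reverse mode (backpropagation through time) return the vector $D^{\mathsf{AD}}\Psi(w)$ defined as follows. For each $\dot w=(\dot A,\dot U,\dot b)$, set $\dot z_0^k=0$ and
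$$\dot y^k_t=A\dot z^k_{t-1}+\dot Az^k_{t-1}+\dot Ux^k_t+\dot b,\qquad \dot z^k_t=D^k_t\dot y^k_t,\qquad \langle D^{\mathsf{AD}}\Psi(w),\dot w\rangle=\sum_{k,t}\Big\langle\frac{\partial\ell}{\partial z^k_t},\dot z^k_t\Big\rangle. \tag{2}$$
All arithmetic is exact.

**Definition 1.** *AD is "$T$-correct" at $w$ if $D^{\mathsf{AD}}\Psi(w;X)\in\partial^{\mathsf C}\Psi(w;X)$ for every minibatch $X$ of length-$T$ sequences and every analytic loss. It is "always correct" at $w$ if it is $T$-correct at $w$ for all $T$.*

## 3 Main results

Section 3.1 gives the criteria for correctness, and Section 3.2 applies them to bounded and random weights. The proofs are in Appendices B and C, respectively.

### 3.1 Correctness of AD for a given recurrent matrix

Our criterion runs the transposed network, without inputs or bias, from each negative basis vector.

**Definition 2.** *For $i\in[N]$, let $\psi_{i,0}\triangleq-e_i$ and $\psi_{i,m}\triangleq(A^\top\psi_{i,m-1})^+$. Let $K_T(A)$ be the nonnegative matrix whose $i$-th row is $\sum_{m=1}^{T-1}\psi_{i,m}^\top$, and let $\kappa_T(A)\triangleq\mathsf r(K_T(A))$.*

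Thus $K_1=0$ and $K_2=A^-$, and both $K_T$ and $\kappa_T$ are nondecreasing in $T$. Forming $K_T$ takes fewer than $T$ matrix products.

**Theorem 1.** *Let $\lambda\in\{0,1\}$ and $\kappa_T(A)<1$. Then $D^{\mathsf{AD}}\Psi(w;X)\in\partial^{\mathsf B}\Psi(w;X)$ for all $U$, $b$, analytic losses, and minibatches $X$ of length-$T$ sequences. The same holds for any piecewise-analytic $\rho$ with $0\le D^\pm\rho\le1$, if AD uses $D^-\rho$ everywhere or $D^+\rho$ everywhere.*

The proof finds one bias direction that increases every pre-activation under every activation pattern. There are exponentially many patterns, but the worst one for neuron $i$ can be found greedily, going backward in time. The vectors $\psi_{i,m}$ record this choice.

Since this argument perturbs only $b$, one might expect perturbations of $A$ and $U$ to give a better condition. The next theorem shows that they cannot help beyond the threshold.

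**Theorem 2.** *Let $\lambda\in\{0,1\}$, $\operatorname{rank}U=N$, and $T\ge3$. Suppose that $\kappa_{T-1}(A)>1$, or that $\kappa_T(A)>1$ and $T\ge N+2$. Then there are a minibatch $X$ of at most $4N^2$ sequences of length $T$, and a loss linear in the final states, such that*
$$D^{\mathsf{AD}}\Psi(w;X)\notin\partial^{\mathsf C}\Psi(w;X).$$
*If $\lambda=0$, we may also require $D^{\mathsf{AD}}\Psi(w;X)=0$.*

With the usual proxy derivative, AD thus reports stationarity at a point that is not Clarke stationary. Each sequence in the construction touches exactly one kink, and no nearby parameter moves all of them strictly to the same side. A first-order argument would not establish this, because thin curved regions also contribute to the Clarke subdifferential. We use an exact identity for the perturbed pre-activations instead.

**Corollary 3.** *Let $\lambda\in\{0,1\}$ and $T\ge N+2$, and fix $b$ and $U$ of rank $N$. The set of $A$ at which AD is $T$-correct has interior $\{\kappa_T<1\}$ and closure $\{\kappa_T\le1\}$. Its boundary $\{\kappa_T=1\}$ has Lebesgue measure zero.*

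When each layer has its own bias, fractional proxy derivatives are as safe as $0$ and $1$. For recurrent networks, they behave quite differently.

**Theorem 4.** *Let $\lambda\in(0,1)$ and $\operatorname{rank}U=N$. Then AD is always correct at $w$ if and only if $A$ is acyclic. If $A$ has a cycle, AD fails for a linear loss on one sequence of length at most $4N$.*

### 3.2 Correctness of AD under bounds on the recurrent matrix

Recurrent networks are often regularized by requiring $\|A\|_2<1$, which makes the state update a contraction (Miller and Hardt, 2019). Correctness of AD requires a much smaller bound.

**Theorem 5.** *Let $\lambda\in\{0,1\}$. The positive statements below hold for all $U,b$, and the negative ones for all $U,b$ with $\operatorname{rank}U=N$.*

1. *AD is always correct if $A\ge0$ or $\mathsf r(|A|)<1$, in particular if $\|A\|_\infty<1$. It is not $3$-correct if $A=-c\,\mathrm{Id}$ with $c>1$.*
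2. *AD is always correct if $\|A\|_2\le2/(\sqrt N+5)$. As $N\to\infty$, there are matrices with $\|A\|_2=(2+o(1))/\sqrt N$ at which it is not $3$-correct.*
3. *Let $A$ have independent $\mathcal N(0,\sigma_N^2)$ entries. With probability tending to one, AD is always correct if $\limsup N\sigma_N<\sqrt{2\pi}$, and is not $3$-correct if $\liminf N\sigma_N>\sqrt{2\pi}$.*

The usual initialization scale $\sigma_N\asymp N^{-1/2}$ exceeds the last threshold by a factor of order $\sqrt N$.

Can these sufficient conditions be sharpened to an exact test for all lengths? This is impossible even in a slightly larger ball than that of Theorem 5(1).

**Theorem 6.** *Let $\lambda\in\{0,1\}$. For every $\varepsilon>0$ there is a width $N$ for which the following problem is undecidable: given $A\in\mathbb Q^{N\times N}$ with $\|A\|_\infty\le1+\varepsilon$, is AD always correct at $(A,\mathrm{Id},0)$? Moreover, on the instances where AD fails, the shortest failing length is not bounded by any computable function of $A$.*

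We make one trajectory in Definition 2 simulate a counter machine with geometrically decaying mass. The difficulty is that $K_T$ adds up the mass of the entire computation. The simulation must therefore have a total mass known in advance, up to an excess caused by halting. We achieve this by refunding the exact mass of each zero test before its outcome is known.

## 4 Conclusion

For ReLU recurrent networks with an input matrix of full row rank, the guarantee of Park et al. (2024) survives in a limited and explicit form. With proxy derivative $0$ or $1$ and length $T\ge N+2$, it holds for $\kappa_T(A)<1$ and fails for $\kappa_T(A)>1$. With a fractional proxy derivative, it holds at all lengths only in the absence of cycles. We have not classified the boundary $\kappa_T(A)=1$, which contains the failing example of Section 1. Nor have we determined the exact condition when $\operatorname{rank}U<N$, where Theorem 1 still applies but some activation patterns may be unreachable.

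## A Technical lemmas for main proofs

We use three standard facts.

- **(F1)** On nonnegative matrices, $\mathsf r$ is entrywise monotone and lies between the smallest and largest row sums. Each $M\ge0$ has a nonzero $\mu\ge0$ with $\mu^\top M=\mathsf r(M)\mu^\top$. If $Md<d$ for some $d>0$, then $\mathsf r(M)<1$ (Horn and Johnson, 2013, Chapter 8).
- **(F2)** Excluding a null set from the points $w_n$ in Section 2.1 does not change $\partial^{\mathsf C}f(w)$ (Clarke, 1990, Theorem 2.5.1).
- **(F3)** If the nonnegative combinations of a set fill a $d$-dimensional space, then so do those of a subset with at most $2d$ elements (Steinitz, 1916).

**Lemma 7.** *Let $\rho$ be piecewise-analytic, and let AD use $D^{s_i}\rho$ at neuron $i$, where $s_i\in\{-,+\}$. For $d\in\mathbb R^N$, define*
$$v^k_1=d,\qquad v^k_{t+1}=d+AD^k_tv^k_t. \tag{3}$$
*If $s_iv^k_{t,i}>0$ for all $k,t,i$, then $D^{\mathsf{AD}}\Psi(w)\in\partial^{\mathsf B}\Psi(w)$.*

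*Proof.* For each $(k,t,i)$, choose an open interval adjacent to $y^k_{t,i}(w)$ on side $s_i$, and an analytic function agreeing with $\rho$ on its closure. Replace this occurrence of $\rho$ by that function. The resulting network $\widetilde\Psi$ is analytic, has the same intermediate values at $w$, and satisfies $\nabla\widetilde\Psi(w)=D^{\mathsf{AD}}\Psi(w)$.

At $w_\eta=(A,U,b+\eta d)$, its pre-activations are $y^k_t(w)+\eta v^k_t+o(\eta)$. For small $\eta>0$, they all lie in the chosen open intervals, and this persists on a neighborhood of $w_\eta$. By induction on $t$, the two networks agree on that neighborhood. Hence $\nabla\Psi(w_\eta)=\nabla\widetilde\Psi(w_\eta)\to D^{\mathsf{AD}}\Psi(w)$ as $\eta\to0^+$. □

## B Proofs of results in Section 3.1

### B.1 Proof of Theorem 1

Let $d=(\mathrm{Id}-K_T)^{-1}\mathbf 1$. The Neumann series gives $d\ge\mathbf 1$. We claim that Eq. (3) yields $v_t\ge\mathbf 1$ for all $t\le T$ and all diagonal matrices $0\le D_t\le\mathrm{Id}$.

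The claim holds for $t=1$. Suppose that it holds before time $t$. Since $Dx\le x^+$ for every such diagonal $D$, we have for $0\le m\le t-2$
$$\begin{aligned}\langle\psi_{i,m},v_{t-m}\rangle&=\langle\psi_{i,m},d\rangle+\langle D_{t-m-1}A^\top\psi_{i,m},v_{t-m-1}\rangle\\&\le\langle\psi_{i,m},d\rangle+\langle\psi_{i,m+1},v_{t-m-1}\rangle.\end{aligned}$$
Chaining these inequalities and using $v_1=d$, we obtain
$$-v_{t,i}\le\sum_{m=0}^{t-1}\langle\psi_{i,m},d\rangle=(K_td-d)_i\le(K_Td-d)_i=-1.$$
This proves the claim. Now apply Lemma 7 with $d$ if AD uses right derivatives, and with $-d$ if it uses left derivatives. □

### B.2 Proof of Theorem 2

By assumption, there is $T_0\le T$ with $\kappa\triangleq\kappa_{T_0}(A)>1$ and $T\ge\min\{T_0+1,N+2\}$. Write $K=K_{T_0}(A)$. Choose a nonzero $\mu\ge0$ with $\mu^\top K=\kappa\mu^\top$, and let $\mathcal I$ be its support. The subscript $\mathcal I$ denotes a subvector or a principal submatrix.

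**Step 1: two properties of $\mathcal I$.** If $i\in\mathcal I$ and $K_{ij}>0$, then $\mu_j>0$. Therefore:

(a) For $i\in\mathcal I$ and $m<T_0$, the vector $\psi_{i,m}$ is supported in $\mathcal I$.

Next, each $i\in\mathcal I$ has some $i_0\in\mathcal I$ with $K_{i_0i}>0$. So $(\psi_{i_0,m})_i>0$ for some $1\le m<T_0$. Tracing this positive entry back through Definition 2 gives a walk $i_0,i_1,\dots,i_m=i$ with $A_{i_0i_1}<0$ and $A_{i_ri_{r+1}}>0$ for $r\ge1$. The walk lies in $\mathcal I$ by (a). Deleting loops among $i_1,\dots,i_m$ makes $m\le N$. Therefore:

(b) Each $i\in\mathcal I$ ends a walk $i_0,\dots,i_m=i$ in $\mathcal I$ with $m+2\le T$ and $\prod_{r<m}A_{i_ri_{r+1}}<0$.

**Step 2: a family of linear functionals.** Let $\mathcal V$ be the space of triples $\xi=(p,P,Q)$, where $p\in\mathbb R^{\mathcal I}$, $P,Q\in\mathbb R^{\mathcal I\times\mathcal I}$, and $Q$ has zero diagonal. Its dimension is $2|\mathcal I|^2$.

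A *probe* $\pi$ consists of an index $i\in\mathcal I$ and vectors $Y_1,\dots,Y_T\in\mathbb R^{\mathcal I}$ whose only zero entry is $Y_{T,i}$. Set $Y_0=0$, and let $D_t$ be the diagonal indicator of the positive entries of $Y_t$. For $C\in\mathbb R^{\mathcal I\times\mathcal I}$, define
$$\phi_T=e_i,\qquad\phi_t=D_tC^\top\phi_{t+1},\qquad F_{\pi,C}(\xi)=\sum_{t=1}^T\langle\phi_t,\;p+PY_{t-1}^++QY_t\rangle.$$
The $\phi_t$ depend on $Y$ only through its signs. Write $F_\pi$ for $F_{\pi,A_{\mathcal I}}$.

We claim that if $F_\pi(\xi)\ge0$ for all probes, then $\xi=0$.

First, take $Y_t<0$ for all $1\le t<T$. Then $p_i+\sum_{j\ne i}Q_{ij}Y_{T,j}\ge0$ for all nonzero values of the $Y_{T,j}$. Hence $Q=0$ and $p\ge0$.

Second, for $1\le m<T_0$, let $Y_{T-m}$ be positive exactly on the support of $\psi_{i,m}$, and let any earlier vectors of the probe be negative. By (a), $\phi_{T-m}=-(\psi_{i,m})_{\mathcal I}$ for $m<T_0$, and the earlier $\phi_t$ vanish. Scaling $Y$ to zero gives $p_i\ge(K_{\mathcal I}p)_i$. Summing with weights $\mu_i$ gives $\langle\mu_{\mathcal I},p\rangle\ge\kappa\langle\mu_{\mathcal I},p\rangle$. As $\kappa>1$, $\mu_{\mathcal I}>0$, and $p\ge0$, we get $p=0$.

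Third, whenever a probe has $Y_{t-1,j}>0$, sending this entry to infinity gives $\langle\phi_t,Pe_j\rangle\ge0$. The case $t=T$ yields $P\ge0$. Given $i,j\in\mathcal I$, take the walk in (b) and a probe with index $i_0$ such that $Y_{T-r}$ is positive only at $i_r$ for $r\in[m]$, and $Y_{T-m-1,j}>0$. Then $\phi_{T-m}$ is a negative multiple of $e_i$, so $P_{ij}\le0$. Thus $P=0$, and the claim follows.

By separation, the convex cone generated by the $F_\pi$ is dense in $\mathcal V^*$, and so it equals $\mathcal V^*$. By (F3), there are probes $\pi_1,\dots,\pi_B$, with $B\le4N^2$ and all $F_{\pi_k}\ne0$, such that
$$\min_kF_{\pi_k,C}(\xi)<0<\max_kF_{\pi_k,C}(\xi)\qquad\text{for all }\xi\ne0 \tag{4}$$
when $C=A_{\mathcal I}$. By compactness of the unit sphere of $\mathcal V$, Eq. (4) holds for all $C$ near $A_{\mathcal I}$.

**Step 3: an exact identity.** For each chosen probe, extend $Y_1,\dots,Y_T$ to $\bar Y_1,\dots,\bar Y_T\in\mathbb R^N$ by placing $-1$ outside $\mathcal I$. Let $X$ consist of the corresponding inputs (1).

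For $w'=(A',U',b')$ near $w$, let $E=U'U^\dagger$, which is near $\mathrm{Id}$. Let $S$ be the positive diagonal matrix with $S_{jj}=1/E_{jj}$. Since $S$ commutes with ReLU, the vectors $\tilde y_t=Sy_t(w')$, with $\tilde y_0=0$, satisfy
$$\tilde y_t=SA'S^{-1}\tilde y_{t-1}^++SE\bar Y_t-SEA\bar Y_{t-1}^++S(b'-Eb). \tag{5}$$
Let $\chi$ be the indicator vector of $[N]\setminus\mathcal I$. Define $C(w')$ and $\xi(w')=(p,P,Q)\in\mathcal V$ by
$$C=(SA'S^{-1})_{\mathcal I},\quad p=\big(S(b'-Eb-E\chi)\big)_{\mathcal I},\quad P=C-(SEA)_{\mathcal I},\quad Q=(SE)_{\mathcal I}-\mathrm{Id}.$$
These do not depend on the probe, and $C(w')\to A_{\mathcal I}$ as $w'\to w$.

Put $\delta_t=(\tilde y_t)_{\mathcal I}-Y_t$. For $w'$ near $w$, all nonzero pre-activations keep their signs. So for $t<T$, the vector $\tilde y_t^+$ vanishes outside $\mathcal I$ and equals $Y_t^++D_t\delta_t$ on $\mathcal I$. Eq. (5) becomes
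$$\delta_t=CD_{t-1}\delta_{t-1}+p+PY_{t-1}^++QY_t,\qquad\delta_0=0.$$
Let $j_k$ be the index of $\pi_k$, and let $q_k(w')\triangleq y^k_{T,j_k}(w')$, which is a polynomial near $w$. Unrolling the recursion gives
$$q_k(w')=E_{j_kj_k}\,F_{\pi_k,C(w')}\big(\xi(w')\big). \tag{6}$$
By Eq. (4), at every $w'$ near $w$, either all $q_k$ vanish or both signs occur among them.

**Step 4: the loss.** Choose $\xi^*=(p,P,Q)\in\mathcal V$ with $F_{\pi_k}(\xi^*)\ne0$ for all $k$. Pad its components with zeros to size $N$, and set
$$u=(QA+P,\;QU,\;Qb+p).$$
At $w'=w+\eta u$ we have $E=\mathrm{Id}+\eta Q$, $S=\mathrm{Id}$, and $\xi(w')=\eta\xi^*$. So Eq. (6) gives $\langle\nabla q_k(w),u\rangle=F_{\pi_k}(\xi^*)$.

Let $c_k=1/F_{\pi_k}(\xi^*)$ and $\ell=\sum_kc_kz^k_{T,j_k}$, so that $\Psi=\sum_kc_kq_k^+$. Near $w$, the zero set of each $q_k$ is null. Outside these sets, $\nabla\Psi=\sum_{k\in\mathcal J}c_k\nabla q_k$, where $\mathcal J=\{k:q_k>0\}$ is a nonempty proper subset of $[B]$ by Step 3. Since $\langle c_k\nabla q_k(w),u\rangle=1$, (F2) implies
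$$1\le\langle g,u\rangle\le B-1\qquad\text{for all }g\in\partial^{\mathsf C}\Psi(w).$$
However, $D^{\mathsf{AD}}\Psi(w)=\lambda\sum_kc_k\nabla q_k(w)$ has inner product $\lambda B\in\{0,B\}$ with $u$. It therefore lies outside $\partial^{\mathsf C}\Psi(w)$, and it is zero when $\lambda=0$. □

### B.3 Proof of Corollary 3

By Theorems 1 and 2, the set lies between $\{\kappa_T<1\}$ and $\{\kappa_T\le1\}$. These are open and closed, respectively, since $\kappa_T$ is continuous.

Replacing $A$ by $cA$ with $c>0$ multiplies $\psi_{i,m}$ by $c^m$. Hence $\kappa_T(cA)\le c\kappa_T(A)$ for $c<1$, and $\kappa_T(cA)\ge c\kappa_T(A)$ for $c>1$. Each point of $\{\kappa_T=1\}$ is therefore a limit of points from both sides. This closed set also meets each ray from the origin at most once, so it is null by polar integration. □

### B.4 Proof of Theorem 4

**Acyclic case.** Relabel the neurons so that $A$ is strictly lower triangular. For $\theta\in[0,1]^N$, let $g(\theta)$ be the output of AD when neuron $i$ uses $\theta_i$ at zero. Unrolling Eq. (2) writes $g(\theta)$ as a sum over walks along nonzero entries of $A$, with one proxy derivative for each visited neuron. No such walk repeats a neuron, so $g$ is affine in each $\theta_i$. Thus $g(\lambda\mathbf 1)$ is a convex combination of the $g(\theta)$ with $\theta\in\{0,1\}^N$.

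Fix such a $\theta$, and set $c=1+2\|A\|_\infty$ and $d_i=(2\theta_i-1)c^i$. In Eq. (3), induction on $t$ gives
$$|v_{t,i}-d_i|\le2\|A\|_\infty c^{i-1}<c^i,$$
because $v_{t,i}-d_i$ involves only the $v_{t-1,j}$ with $j<i$, and $|v_{t-1,j}|\le2c^j$. So $v_{t,i}$ has the sign of $d_i$. Lemma 7 gives $g(\theta)\in\partial^{\mathsf B}\Psi(w)$, and hence $g(\lambda\mathbf 1)\in\partial^{\mathsf C}\Psi(w)$.

**Cyclic case.** Traversing a simple cycle twice gives $i_0,\dots,i_m=i_0$ with $2\le m\le2N$ and
$$a(w)\triangleq\prod_{t=1}^mA_{i_ti_{t-1}}>0.$$
Use Eq. (1) to prescribe $y_{t,j}=-1$ for $j\ne i_t$, $y_{t,i_t}>0$ for $t<m$, and $y_{m,i_0}=0$. Then $q\triangleq y_{m,i_0}$ is a polynomial near $w$. Its derivative with respect to $A_{i_mi_{m-1}}$ at $w$ is the prescribed value $y_{m-1,i_{m-1}}$ plus terms independent of that value. We can therefore arrange $\nabla q(w)\ne0$.

Feed these $m$ inputs twice. At $w'$ near $w$, the second round starts from the state $q(w')^+e_{i_0}$, and has the same activation pattern as the first before its last step. Hence
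$$y_{2m,i_0}=q+aq^+,\qquad z_{2m,i_0}=(1+a)q^+.$$
Let $\ell=z_{2m,i_0}-(1+a(w))z_{m,i_0}$. Then $\Psi(w')=(a(w')-a(w))\,q(w')^+$. Both factors are locally Lipschitz and vanish at $w$, so $\partial^{\mathsf C}\Psi(w)=\{0\}$. On the other hand, evaluating Eq. (2) at $w$ gives
$$D^{\mathsf{AD}}\Psi(w)=\big[\lambda(1+a\lambda)-(1+a)\lambda\big]\nabla q=-a\lambda(1-\lambda)\nabla q\ne0.\qquad\square$$

## C Proofs of results in Section 3.2

### C.1 Proof of Theorem 5

By Theorems 1 and 2, it suffices to show $\kappa_T<1$ for all $T\ge2$ in the positive statements, and $\kappa_2=\mathsf r(A^-)>1$ in the negative ones.

**Part 1.** If $A\ge0$, then $K_T=0$. Suppose that $\mathsf r(|A|)<1$. By induction, $\psi_{i,m}^\top\le e_i^\top A^-(A^+)^{m-1}$ for $m\ge1$, so
$$K_T\le A^-(\mathrm{Id}-A^+)^{-1}.$$
Let $h=(\mathrm{Id}-|A|)^{-1}\mathbf 1>0$ and $d=(\mathrm{Id}-A^+)h=A^-h+\mathbf 1>0$. Then $K_Td\le A^-h<d$, so $\kappa_T<1$ by (F1). Finally, $\kappa_2(-c\,\mathrm{Id})=c$.

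**Part 2.** Suppose that $\|A\|_2\le\eta<1$. Then $\|\psi_{i,m}\|_2\le\eta^m$, so each row of $K_T-A^-$ has Euclidean norm at most $\eta^2/(1-\eta)$. Thus
$$\max\big\{\|K_T-A^-\|_2,\;\|K_T-A^-\|_\infty\big\}\le\frac{\sqrt N\eta^2}{1-\eta}. \tag{7}$$
Also $A^-=(|A|-A)/2$, and the Frobenius norm of $|A|$ is at most $\sqrt N\eta$. So $\|A^-\|_2\le(\sqrt N+1)\eta/2$. For $\eta=2/(\sqrt N+5)$, we obtain
$$\kappa_T\le\frac{\sqrt N+1}{\sqrt N+5}+\frac{4\sqrt N}{(\sqrt N+5)(\sqrt N+3)}<1.$$

For each prime $p\equiv3\pmod4$, there is a $\pm1$ matrix $H$ of order $n=p+1$ with $HH^\top=n\,\mathrm{Id}$ (Paley, 1933). By the prime number theorem in arithmetic progressions, we can take $n\le N$ with $n/N\to1$. Negate rows so that each has at least $n/2$ negative entries. Let $A$ be $\eta H/\sqrt n$, padded with zeros. Then $\|A\|_2=\eta$, and (F1) applied to the nonzero block gives $\mathsf r(A^-)\ge\eta\sqrt n/2$. Take $\eta=(2+1/N)/\sqrt n$.

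**Part 3.** Write $A=\sigma_NG$. Each row sum of $G^-$ has mean $N/\sqrt{2\pi}$ and is a $\sqrt N$-Lipschitz function of a standard Gaussian vector. By Gaussian concentration and a union bound, all row sums are within $N^{2/3}$ of their mean with probability tending to one. Also, $\|G\|_2=O(\sqrt N)$ with probability tending to one (Vershynin, 2018, Chapters 4 and 5).

On these events, every row sum of $A^-$ is $(1+o(1))N\sigma_N/\sqrt{2\pi}$. The negative statement follows from (F1). In the positive statement, $\|A\|_2=O(N^{-1/2})$, so the bound (7) tends to zero uniformly in $T$. Hence $\|K_T\|_\infty<1$ for all $T$ once $N$ is large. □

### C.2 Proof of Theorem 6

A two-counter machine has finitely many instructions. Each one increments a counter and jumps, or tests a counter for zero and branches (decrementing it if it is nonzero), or halts. There is a fixed machine for which halting from the counter values $(\nu,0)$ is undecidable in $\nu$ (Minsky, 1967). We may assume that it has one halt instruction. Let $\gamma=2^{-L}$, where the integer $L$ is chosen in Step 3.

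**Step 1: a simulation with refunded tests.** We store the value $n_j$ of counter $j$ in two registers, $a_j=2^{-n_j}$ and $c_j=\gamma^{n_j}$. We also use a timer $h$, a refund register $f$, a bit $\tau$, and a finite set $\mathcal Q$ of control states. Primes denote values at the next step, and all updates are simultaneous. The default updates are
$$\tau'=(4h-1-3\tau)^+,\qquad h'=2h-2\tau,\qquad f'=0,\qquad a_j'=a_j,\qquad c_j'=c_j.$$
The instructions override them as follows.

- An increment of counter $j$ passes through $L$ control states. Each halves $c_j$, and the first also halves $a_j$.
- A test of counter $j$ starts in a state $\mathsf{load}$, which sets $h'=a_j/2$ and $f'=c_j$. Control then passes to $\mathsf{wait}_0$ and to $\mathsf{wait}_1$. From $\mathsf{wait}_1$ it takes the zero branch if $\tau=1$, and otherwise enters $\mathsf{wait}_2$, where it stays until $\tau=1$. It then passes through $L$ states, each doubling $c_j$ and the first also doubling $a_j$, and takes the nonzero branch. Each test instruction has its own copies of these states.
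- The state $\mathsf{halt}$ is never left.

Initially $h=f=\tau=0$, and the default updates preserve this. Suppose that a test is in $\mathsf{load}$ at time $t$, with $n_j=r$ and $h=f=\tau=0$. Then:

- $h_{t+1+m}=2^{m-r-1}$ for $0\le m\le r+1$;
- $\tau$ is zero until it equals $1$ at time $t+r+2$, and $h=\tau=0$ one step later;
- $f$ equals $\gamma^r$ at time $t+1$ and is zero during the rest of the test.

In particular, $\tau=1$ in $\mathsf{wait}_1$ exactly when $r=0$, and each instruction begins with $h=f=\tau=0$. So the simulation is faithful, and all values stay in $[0,1]$. Each test contributes $\gamma^{t+r+2}$ to both sides of
$$\sum_{t\ge0}\gamma^t\tau_t=\gamma\sum_{t\ge0}\gamma^tf_t. \tag{8}$$

**Step 2: a ReLU system with known total mass.** Treat the indicator $q_\alpha$ of each control state as a register too. Not counting $\tau$, there are $R=|\mathcal Q|+6$ registers. In state $\alpha$, a register $x$ is updated by an affine function $G_{x,\alpha}$. This function is $0$, $1$, $\tau$, $1-\tau$, $2h-2\tau$, or one of the $a_j,c_j$ times $\frac12$, $1$, or $2$. Each such function takes values in $[-2,2]$ on the unit cube.

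Introduce neurons $x_\alpha,\bar x_\alpha$ for each register $x$ and state $\alpha$, and three more neurons $\tau,u,\omega$. Their number is $n=2R|\mathcal Q|+3$. In the updates below, a register $x$ stands for $\sum_\alpha x_\alpha$, and the constant $1$ stands for $u$:
$$x_\alpha'=\big(G_{x,\alpha}-3(1-q_\alpha)\big)^+,\qquad \bar x_\alpha'=\big(1-G_{x,\alpha}-3(1-q_\alpha)\big)^+,$$
$$\tau'=(4h-1-3\tau)^+,\qquad u'=u^+,\qquad\omega'=(1-f+q_{\mathsf{halt}})^+.$$
This is a system $\zeta_{t+1}=(W\zeta_t)^+$, where $W\in\mathbb Q^{n\times n}$ has entries in $[-4,4]$ and does not depend on $\nu$. In $\zeta_0$, place each initial register value $x$ and its complement $1-x$ in one pair $(x_\alpha,\bar x_\alpha)$. Set $u=\omega=1$ and all other neurons to zero.

At each step, the pair indexed by the current control state receives $(x',1-x')$, and the other pairs receive $(0,0)$. So the system follows Step 1, and $\|\zeta_t\|_1=R+1+\tau_t+\omega_t$. Since $\omega_0=1$ and $\omega_{t+1}=1-f_t+q_{\mathsf{halt},t}$, Eq. (8) gives
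$$\sum_{t\ge0}\gamma^t\|\zeta_t\|_1=\frac{R+2}{1-\gamma}+\gamma\sum_{t\ge0}\gamma^tq_{\mathsf{halt},t}.$$
Define
$$\beta=\frac{1-\gamma}{R+2},\qquad s_T=\beta\sum_{t=0}^{T-2}\gamma^t\|\zeta_t\|_1.$$
All terms of this sum are positive. Therefore $s_T<1$ for all $T$ if the machine does not halt, and $s_T>1$ for all large $T$ if it does.

**Step 3: the recurrent matrix.** Since $|\mathcal Q|=O(L)$, we have $n=O(L^2)$. Fix $L$ so that $4n\gamma\le\min\{\varepsilon,1/4\}$, and let $N=n+2$. Regard vectors of $\mathbb R^n$ as vectors of $\mathbb R^N$ by padding with zeros, and define $A$ by
$$\begin{aligned}
A^\top e_j&=\gamma We_j-\tfrac12e_{n+1}-\big(\tfrac12-\gamma\|(We_j)^-\|_1\big)e_N\qquad(j\in[n]),\\
A^\top e_{n+1}&=-\tfrac1{4n}\textstyle\sum_{j\in[n]}e_j-\tfrac12e_{n+1}-\tfrac14e_N,\\
A^\top e_N&=-\beta\zeta_0.
\end{aligned}$$
The matrix $A$ is rational and computable from $\nu$. The three kinds of rows have $\ell_1$ norms at most $1+4n\gamma$, $1$, and $1-\gamma$. Hence $\|A\|_\infty\le1+\varepsilon$.

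The last two rows of $A^\top$ are nonpositive, so the last two coordinates of $\psi_{j,m}$ vanish for $m\ge2$. For $j=N$, induction gives $\psi_{N,t+1}=\beta\gamma^t\zeta_t$.

For $j<N$, the vector $\psi_{j,1}=(A^\top e_j)^-$ has $\ell_1$ norm one. Its coordinate $n+1$ is $\frac12$, its coordinate $N$ is at least $\frac14$, and its first $n$ coordinates sum to at most $\frac14$. So for $l\in[n]$,
$$(A^\top\psi_{j,1})_l\le4\gamma\cdot\frac14-\frac1{4n}\cdot\frac12<0.$$
Hence $\psi_{j,m}=0$ for all $m\ge2$.

It follows that for $T\ge2$, row $N$ of $K_T$ sums to $s_T$, while every other row sums to one and has last entry at least $\frac14$. Take $\mu\ge0$ with $\mu^\top K_T=\kappa_T\mu^\top$ and $\mu^\top\mathbf 1=1$. Then $\mu_N>0$, since otherwise $0=\kappa_T\mu_N=(\mu^\top K_T)_N\ge\frac14$. Moreover,
$$\kappa_T=\mu^\top K_T\mathbf 1=1+\mu_N(s_T-1). \tag{9}$$

If the machine does not halt, Eq. (9) gives $\kappa_T<1$ for all $T$, and AD is always correct by Theorem 1. If it halts, then $\kappa_T>1$ for some $T$, and AD is not $(T+1)$-correct by Theorem 2. This proves undecidability.

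Finally, suppose that a computable function $\mathcal T(A)\ge2$ bounded the shortest failing length. If the machine halts, Theorem 1 and monotonicity give $\kappa_{\mathcal T(A)}\ge1$, so $s_{\mathcal T(A)}\ge1$ by Eq. (9). Otherwise $s_{\mathcal T(A)}<1$. Computing this rational number would decide halting, a contradiction. □

## D Discussion on prior works

**Correctness.** Moving biases to realize the branch selected by AD is the idea of Lee et al. (2023) and Park et al. (2024). Lemma 7 is a form of Griewank's (2013) principle that a piece whose linearized cone has nonempty interior supplies a limiting gradient. The averaging step in Theorem 4 follows Park et al. (2024, Lemmas 14 and 15) and Baumgärtner and Bethke (2024, Theorem 9). The condition $\mathsf r(|A|)<1$ is familiar from El Ghaoui et al. (2021), where it ensures that an implicit network is well posed.

The tests of Park et al. (2024, Theorem 8) and Baumgärtner and Bethke (2024) are sufficient conditions at a given parameter and minibatch. In contrast, $\kappa_T$ depends only on the recurrent matrix and the length, covers all minibatches at once, and comes with a converse.

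**Hardness.** Deciding non-differentiability of a ReLU program at a point is NP-hard (Bolte et al., 2023), as is testing Clarke stationarity of piecewise affine functions (Tian and So, 2025). These results concern one finite program. Theorem 6 concerns one weight matrix and all sequence lengths, and this unbounded quantifier is the source of undecidability.

Simulating machines by recurrent networks is classical (Siegelmann and Sontag, 1995), as is using such simulations to prove that global properties are undecidable (Blondel et al., 2001). The additional ingredients here are the exact mass identity based on Eq. (8) and the extinction of every trajectory in Definition 2 except the intended one.
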